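# LIMITS TO THE POWER OF LIKELIHOOD RATIO TESTS FOR CONSTANT MEAN

Claude

*Autonomous unpublished manuscript*

A regression function is observed with independent normal errors at $n+1$ equally spaced points. The $B$ test of Barry and Hartigan compares a constant function with a Brownian motion of unknown scale. We find its exact detection boundary on Sobolev ellipsoids of smoothness $s>1/2$. The boundary has the order $n^{-s/(2s+1)}$ of estimation, which is not optimal for testing. We then replace Brownian motion by $m$ fixed Gaussian processes with unknown scales, in the white noise form of the problem. No single process improves the rate, and the supremum of the factors by which it can reduce the required sample size is $\pi$. With $m\ge2$ processes the best detection radius is $\{g(n)^{1/2+o(1)}/n\}^{2s/(4s+1)}$, where $g$ is the iterate of the logarithm of fractional order $1-1/m$. For two processes, $g(g(n))=\log n$. The lower bounds for general processes hold along subsequences of $n$, a restriction that cannot be removed.

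## 1. Introduction and summary

Suppose that
$$y_i=F(x_i)+e_i,\qquad x_i=\frac{i-1/2}{n+1},\qquad i=1,\dots,n+1,$$
with independent $N(0,v)$ errors and $v$ unknown. Barry and Hartigan (1990) test the constancy of $F$ by modelling its variation as a Brownian motion and maximizing the likelihood over the scale of that motion. Their statistic $B_n$ needs no tuning and has a limiting null distribution. In their simulations it held its own against five competitors. We ask which departures it can detect, and how much could be gained by using other Gaussian processes.

The natural standard is the minimax theory of testing in white noise. Departures of smoothness $s$ can be detected when their $L_2$ norm is large compared with $n^{-2s/(4s+1)}$ [Ingster (1993)]. If $s$ is unknown, $n$ must be replaced by $n/\sqrt{\log\log n}$ [Spokoiny (1996)]. Shang and Cheng (2013) attain Ingster's rate by a spline test whose smoothing parameter is a prescribed function of $n$.

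Two earlier negative results are related to ours. Fan, Zhang and Zhang (2001) show that maximizing the likelihood over a smoothness class gives a suboptimal test. Balasubramanian, Li and Yuan (2021) show the same for a quadratic statistic with a fixed kernel having polynomially decaying eigenvalues. They restore optimality by regularizing and standardizing the statistic. Neither result concerns the marginal likelihood of a random function. For that likelihood, Crainiceanu and Ruppert (2004) give the exact null distribution with one variance component, and Claeskens (2004) develops lack-of-fit tests. Szabó, van der Vaart and van Zanten (2013) study the resulting estimate of $F$. We know of no earlier minimax bound covering all choices of the processes.

Section 2 defines the statistics. Section 3 finds the detection boundary of $B_n$ itself, for $s>1/2$. Sections 4 and 5 treat processes that do not depend on $n$, in white noise and for any $s>0$. Every test based on one process fails below the estimation rate for infinitely many $n$, and we find the best constant. By contrast, two suitable processes with infinitely differentiable paths attain Ingster's exponent for all $s$ at once. For each $m\ge2$ we determine the remaining loss, which is a fractional iterate of the logarithm, to within a power $1+o(1)$. Section 6 compares the tests.

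**Note.** All the regression statistics are scale invariant, so we take $v=1$ in calculations. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

## 2. The test statistics

Write $F(x)=\theta_0+\sum_{r\ge1}\theta_r\sqrt2\cos(\pi rx)$ and $\theta=(\theta_1,\theta_2,\dots)$. For $r=1,\dots,n$, let
$$Z_r=\sqrt{\frac2{n+1}}\sum_i y_i\cos(\pi rx_i),\qquad \omega_r=2-2\cos\frac{\pi r}{n+1},\qquad u_r=(n+1)^2\omega_r .$$
Put $a_r=K/(K+u_r)$ and $G(K)=\sum\log(1+K/u_r)$. The Barry–Hartigan statistic is $B_n=\sup_{K\ge0}M_n(K)$, where
$$M_n(K)=-n\log\Big\{1-\frac{\sum a_rZ_r^2}{\sum Z_r^2}\Big\}-G(K).$$
The $Z_r$ are independent normals with unit variance. If $\theta_r=0$ for $r>n$, their means are $\sqrt{n+1}\,\theta_r$.

In the white noise form of the problem we observe
$$X=\mu+\xi,\qquad \mu=\sqrt n\,\theta,$$
where $\xi_1,\xi_2,\dots$ are independent $N(0,1)$. Model $\theta$ as a sum of $m$ independent centered Gaussian elements of $\ell^2$, each with an unknown scale. Their covariances $C_1,\dots,C_m$ are arbitrary nonzero, nonnegative operators of finite trace. They do not depend on $n$ and need not commute. For $K\in[0,\infty)^m$, put
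$$S=\sum_jK_jC_j,\qquad R=(I+S)^{-1},\qquad A=I-R .$$
Twice the log likelihood ratio, and the test statistic, are
$$M(K)=\langle X,AX\rangle-\log\det(I+S),\qquad B=\sup_KM(K).$$
Since $A=S-SRS$ and $C_j^{1/2}X\in\ell^2$ almost surely, $M$ is almost surely a smooth function of $K$. The null distribution of $B$ is free of $n$, and Lemma 2 will show that $B$ is finite under the null. For Brownian motion, $m=1$ and $C_1=\operatorname{diag}(\pi^{-2}r^{-2})$. In that case Barry and Hartigan (1990, Theorem 4) prove that $B_n$ converges in distribution to $B$ when $\theta=0$.

Fix $s>0$ and $L>0$, and let
$$\Theta=\Big\{\theta:\sum r^{2s}\theta_r^2\le L^2\Big\}.$$

- A test is *consistent at radius* $\rho_n$ if its statistic tends to infinity in probability, uniformly over $\theta\in\Theta$ with $\|\theta\|\ge\rho_n$.
- It *misses* a sequence of alternatives if its statistic has the null limit distribution under that sequence. The limiting probability of reaching any critical value $b$ is then at most the null probability that $B\ge b$.
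- It is *blind at radius* $\rho_n$ if it misses a sequence in $\Theta$ with $\|\theta\|\ge\rho_n$ for large $n$.

Define
$$\rho_n(c)=L^{1/(2s+1)}(c/n)^{s/(2s+1)}.$$
Thus $c$ is proportional to the sample size needed to reach a given radius. If $\rho=\rho_n(c)$ and $N=(L/\rho)^{1/s}$, then
$$n\rho^2=cN. \tag{1}$$

## 3. The power of $B_n$

**THEOREM 1.** *(a) Let $F(x)=\theta_0+\theta_N\sqrt2\cos(\pi Nx)$, where $N\to\infty$ and $N/n\to0$. The test based on $B_n$ misses $F$ if $\limsup n\theta_N^2/N<\pi$. If $\liminf n\theta_N^2/N>\pi$, then $B_n\to\infty$ in probability.*

*(b) For $s>1/2$, the test is blind at radius $\rho_n(c)$ if $c<\pi$, and consistent at that radius if $c>\pi$.*

**PROOF.** Put $K=4(n+1)^2\sinh^2(\phi/2)$. The product formula for Chebyshev polynomials, and the identity $\sum a_r=KG'(K)$, give
$$e^{G(K)}=\frac{\sinh\{(n+1)\phi\}}{(n+1)\sinh\phi},\qquad \sum a_r=\tanh(\phi/2)\big[(n+1)\coth\{(n+1)\phi\}-\coth\phi\big].$$
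Hence
$$G(K)\sim\sqrt K,\qquad \sum a_r\sim\tfrac12\sqrt K\qquad\text{as }K\to\infty,\ K/n^2\to0. \tag{2}$$

**PROOF OF (a).** Suppose first that $n\theta_N^2\le(1-\varepsilon)\pi N$. Write $Z_r=EZ_r+\xi_r$. Then $Z_r=\xi_r$ for $r\ne N$, $Z_N^2\le\{1-\varepsilon+o_P(1)\}\pi N$, and $\sum Z_r^2/n\to1$ in probability. Given $0<\delta<1$, choose $\eta\le\delta^2$ and $K_0$ so that both relative errors in (2) are below $\delta$ for $K_0\le K\le\eta n^2$. We consider three ranges of $K$.

For $K_0\le K\le\eta n^2$, the sum $\sum a_r\xi_r^2$ increases with $K$ and has variance at most $2\sqrt K$. Apply Chebyshev's inequality at the points $K_0(1+\delta)^i$ in this range and at its upper end. With probability at least $1-O_\delta(K_0^{-1/2})$, we obtain $\sum a_r\xi_r^2\le\{\frac12+O(\delta)\}\sqrt K$ throughout the range. Also $a_N\le\frac12\sqrt{K/u_N}$ and $\sqrt{u_N}\sim\pi N$. Therefore
$$\sum a_rZ_r^2\le\{1-\varepsilon/2+O(\delta)+o_P(1)\}\sqrt K .$$
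Since $\sqrt K\le\delta n$, we get $M_n(K)\le\{-\varepsilon/2+O(\delta)+o_P(1)\}\sqrt K$. This is negative when $\delta$ is small.

For $K\ge\eta n^2$, put $\tau=(n+1)^2/K\le4/\eta$ and $f_\tau(\omega)=\omega/(1+\tau\omega)$. Then
$$\frac{M_n(K)}n=-\log\frac{\sum f_\tau(\omega_r)Z_r^2}{\sum Z_r^2}+\frac1n\sum\log f_\tau(\omega_r)
=-\log\int f_\tau+\int\log f_\tau+o_P(1),$$
where the integrals are over $0<x<1$, with $\omega=2-2\cos\pi x$. The error is uniform in $\tau$, because $|\partial f_\tau/\partial\tau|\le16$, $\prod\omega_r=n+1$ and $\int\log\omega=0$. The limit is continuous on $[0,4/\eta]$ and is strictly negative by Jensen's inequality.

For $K\le K_0$, the bound $u_r\ge4r^2$ gives $\sum a_r\xi_r^2=O_P(1)$ and $a_N(Z_N^2+\xi_N^2)=o_P(1)$, uniformly. So $M_n(K)=\sum a_r\xi_r^2-G(K)+o_P(1)$ uniformly.

All three conclusions also hold for $\theta_N=0$, and $M_n(0)=0$. Letting $n$ and then $K_0$ tend to infinity shows that the signal changes $B_n$ by $o_P(1)$. It is therefore missed.

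For the other direction we prove slightly more. Let $N\to\infty$ through real values, with $N/n\to0$. Suppose that $\theta_r=0$ for $r>n$ and that, at $K=\pi^2N^2$,
$$n\|\theta\|^2\ge(1+\varepsilon)\pi N,\qquad \sum a_r\theta_r^2\ge\tfrac12\|\theta\|^2. \tag{3}$$
The second condition holds for the single cosine, since $u_N\le\pi^2N^2$. Each of $\sum a_rZ_r^2$ and $\sum Z_r^2$ has variance at most four times its mean. By (2) and $-\log(1-x)\ge x$,
$$M_n(K)\ge\{1+o_P(1)\}\frac{\pi N+n\|\theta\|^2}{2(1+\|\theta\|^2)}-\{1+o(1)\}\pi N .$$
The fraction increases with $\|\theta\|$. Thus $M_n(K)\ge\{\varepsilon/2+o_P(1)\}\pi N\to\infty$.

**PROOF OF (b).** For $c<\pi$, apply (a) with $\theta_N=\rho_n(c)$ and $N=\lfloor(L/\rho_n(c))^{1/s}\rfloor$, using (1). For $c>\pi$ we use the next lemma, whose proof is deferred.

**LEMMA 1.** *Let $\alpha>1$ and $s\ge(\alpha-1)/2$. If $\theta\in\Theta$ and $\|\theta\|\ge LN^{-s}$, then*
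$$\sum_r\frac{\alpha-1}{\alpha-1+(r/N)^\alpha}\,\theta_r^2\ge\Big(1-\frac1\alpha\Big)\|\theta\|^2 .$$

The frequencies above $n$ that contribute to $EZ_r$ are $2k(n+1)\pm r$, $k\ge1$. By the Cauchy–Schwarz inequality, they change the vector of means by $O(n^{1-2s})$ in squared norm, uniformly on $\Theta$. Deleting them therefore changes the law of $Z$ by $o(1)$ in total variation, and reduces $\|\theta\|^2$ by at most $L^2n^{-2s}$.

We may thus assume that $\theta_r=0$ for $r>n$ and that $\|\theta\|\ge\rho_n(c')$, where $\pi<c'<c$. Take $N=(L/\rho_n(c'))^{1/s}$. Since $u_r\le\pi^2r^2$, (1) and Lemma 1 with $\alpha=2$ give (3). □

**PROOF OF LEMMA 1.** For $x>0$,
$$\frac{x^{2s}-1}{2s}\ge\frac{x^{\alpha-1}-1}{\alpha-1}\ge1-\frac{\alpha}{\alpha-1+x^\alpha}.$$
The first inequality holds because $(x^p-1)/p$ increases with $p$. The second reduces to $x^\alpha\ge\alpha x-\alpha+1$. Set $x=r/N$, multiply by $\theta_r^2$ and sum. The sum on the left is at most zero. □

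## 4. The best single process

For a general set of covariances, define
$$h(x)=\log(1+x)-\frac x{1+x},\qquad D(K)=\operatorname{tr}h(S),\qquad q(K)=\langle\mu,A\mu\rangle .$$
Then
$$M(K)=q(K)-D(K)+W(K),\qquad W(K)=\langle\xi,A\xi\rangle-\operatorname{tr}A+2\langle A\mu,\xi\rangle .$$
Since $h'(x)=x/(1+x)^2$,
$$0\le h'\le\tfrac14,\qquad h(ex)\le e^2h(x),\qquad \frac12\Big(\frac x{1+x}\Big)^2\le h(x)\le\frac{x^2}2 . \tag{4}$$
In particular $\|A\|_2^2\le2D$. By monotonicity of eigenvalues, $D$ increases with each $K_j$. Put $C=\sum C_j$.

The following lemma reduces questions of power to a comparison of $q$ with $D$. It holds for every $m$ and is proved at the end of the section.

**LEMMA 2.** *Under the null, $B$ is finite almost surely. For a sequence of means $\mu$ the following hold.*

*(a) Suppose that $\langle\mu,C\mu\rangle\to0$, and that $q(K)\le(1-\varepsilon)D(K)+b$ for all $K$, with $\varepsilon>0$ and $b$ fixed. Then the sequence is missed.*

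*(b) Suppose that $q(K)\to\infty$ and $q(K)\ge(1+\varepsilon)D(K)$ along some sequence of $K$. Then $B\to\infty$ in probability.*

**THEOREM 2.** *Consider the white noise model with $m=1$ and $s>0$.*

*(a) For every covariance $C_1$ and every $c<1$, the test is blind at radius $\rho_n(c)$ along a subsequence of $n$.*

*(b) Let $C_1=\operatorname{diag}(r^{-\alpha})$ with $1<\alpha\le2s+1$, and put*
$$c_\alpha=\frac{\pi(\alpha-1)^{1/\alpha}}{\sin(\pi/\alpha)} .$$
*The test is blind at radius $\rho_n(c)$ if $c<c_\alpha$, and consistent if $c>c_\alpha$.*

Here $c_2=\pi$, and $c_\alpha\to1$ as $\alpha\downarrow1$. So the constant 1 in (a) is sharp for every $s$.

**PROOF OF (a).** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C_1$, continued by zeros if the rank is finite. They are summable, so $r\lambda_r\to0$. Hence there are infinitely many $N$ such that $r\lambda_r\ge N\lambda_N$ for all $r\le N$. For such an $N$, put $y=K\lambda_N$ and $z=N\log(1+y)$. Then
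$$D(K)\ge\sum_{r=1}^Nh(Ny/r)\ge\int_1^Nh(Ny/x)\,dx=z-\log(1+Ny).$$
Now $Ny/(1+y)\le z$, so $1+Ny\le(1+y)(1+z)$. It follows that
$$D(K)\ge(1-1/N)z-\log(1+z). \tag{5}$$

Take $c<c'<1$. Choose $\mu$ supported on the first $N$ coordinates, orthogonal to the first $N-1$ eigenvectors of $C_1$, and with $\|\mu\|^2=c'N$. Then
$$\langle\mu,C_1\mu\rangle\le N\lambda_N\to0,\qquad q(K)\le c'Ny/(1+y)\le c'z .$$
By (5), Lemma 2(a) applies. Finally let $n=\lceil c'N^{2s+1}/L^2\rceil$. Then $\theta=\mu/\sqrt n$ lies in $\Theta$, and $\|\theta\|\sim LN^{-s}\sim\rho_n(c')$.

**PROOF OF (b).** Comparison with an integral gives
$$D(K)=dK^{1/\alpha}+O\{\log(2+K)\},\qquad d=\int_0^\infty h(x^{-\alpha})\,dx=\frac{\pi(1-1/\alpha)}{\sin(\pi/\alpha)} .$$
Let $\rho=\rho_n(c)$ and $N=(L/\rho)^{1/s}$. If $c>c_\alpha$, take $K=(\alpha-1)N^\alpha$. Lemma 1 and (1) give $q(K)\ge(1-1/\alpha)cN$, whereas $D(K)\sim(1-1/\alpha)c_\alpha N$. Lemma 2(b) applies.

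If $c<c_\alpha$, round $N$ down and let $\theta_N=\rho$ be the only nonzero coordinate. Then $\mu_N^2\sim cN$ and $\langle\mu,C_1\mu\rangle\to0$. Maximizing $K^{1-1/\alpha}/(K+N^\alpha)$ over $K$ shows that
$$q(K)=\frac{K\mu_N^2}{K+N^\alpha}\le\frac{\mu_N^2}{c_\alpha N}\,dK^{1/\alpha}.$$
Lemma 2(a) applies. □

**PROOF OF LEMMA 2.** Part (b) follows from Chebyshev's inequality, since
$$\operatorname{Var}W=2\|A\|_2^2+4\|A\mu\|^2\le4(D+q).$$

For the rest, rescale so that $\operatorname{tr}C_j\le1$, which does not change $B$. We show that, for each $\varepsilon>0$,
$$P\Big\{|W(K)|\le\varepsilon D(K)\text{ whenever }\max_jK_j\ge K_0\Big\}\to1\qquad\text{as }K_0\to\infty, \tag{6}$$
uniformly over $\mu$ with $\langle\mu,C\mu\rangle\le1$ and $q\le D+b$. Our bounds will depend on the covariances only through $m$ and $\min_j\|C_j\|$.

Write $K_j=e^{t_j}-1$. For $J\subset\{1,\dots,m\}$, let $\partial_J$ denote differentiation once in each $t_j$, $j\in J$. Put $\Gamma_j=(1+K_j)R^{1/2}C_jR^{1/2}$. For nonempty $J$,
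$$\partial_JA=\pm\sum R^{1/2}\Gamma_{j_1}\cdots\Gamma_{j_{|J|}}R^{1/2},$$
where the sum is over the orderings of $J$. Since $0\le\Gamma_j\le A+R^{1/2}C_jR^{1/2}$, we have $\|\Gamma_j\|\le2$ and $\|\Gamma_j\|_2\le\sqrt{2D}+1$. Using $RSR\le A$ and $R\mu=\mu-A\mu$, we also have
$$\|\Gamma_jR^{1/2}\mu\|^2\le2\langle R\mu,(S+C_j)R\mu\rangle\le6q+4\langle\mu,C_j\mu\rangle .$$
Thus $\|\partial_JA\|_2$ and $\|(\partial_JA)\mu\|$ are $O(\sqrt{1+D})$. The same is true for empty $J$.

For $p\ge2$, Whittle's (1960) inequality bounds the $L^p$ norm of $\sum b_r(\xi_r^2-1)$ by a constant, depending on $p$, times $(\sum b_r^2)^{1/2}$. On diagonalizing $\partial_JA$, we find that $\partial_JW$ has $L^p$ norm $O(\sqrt{1+D})$.

Regard $D$ as a function of $t$, and consider the cube $Q=z+[0,1]^m$, where $z$ has nonnegative integer coordinates. On $Q$ we have $S(z)\le S(t)\le e\{S(z)+C\}$. Adding $C$ increases the eigenvalues of $S(z)$ by a total of at most $m$. By (4), therefore,
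$$D(z)\le D(t)\le e^2\{D(z)+m/4\}.$$
Applying $\sup_{[0,1]}|f|\le\int|f|+\int|f'|$ in each coordinate gives
$$\sup_Q|W|\le\sum_J\int_Q|\partial_JW|\,dt .$$
So $\sup_Q|W|$ has $L^p$ norm $O(\sqrt{1+D(z)})$. When $D(z)\ge1$, it exceeds $\varepsilon D(z)$ with probability $O\{D(z)^{-p/2}\}$. The largest eigenvalue of $S$ alone gives
$$D(z)\ge\max_jz_j+\log\min_j\|C_j\|-1 .$$
With $p=2m+2$, the probabilities are summable over $z$. This proves (6).

Taking $\mu=0$ shows that $B$ is finite. Under the hypotheses of (a), (6) shows that $M(K)\le b-\varepsilon D(K)/2<0$ outside a fixed compact set, with probability as near 1 as we please. The same is true under the null. On that compact set $A\le K_0C$, so the signal changes $M$ by at most
$$K_0\langle\mu,C\mu\rangle+2K_0\langle\mu,C\mu\rangle^{1/2}\langle\xi,C\xi\rangle^{1/2}=o_P(1).$$
Hence it changes $B$ by $o_P(1)$. □

Under the hypotheses of (a), the proof shows that the signal changes $e^{M(K)/2}$ by $o_P(1)$ uniformly in $K$. Our white noise lower bounds therefore apply also to the Bayes factor for any fixed proper prior on $K$.

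## 5. Several processes

Fix a continuously differentiable function $T$ on $[0,\infty)$ with
$$T(0)=1,\qquad T'>0,\qquad T(t+1)=e^{T(t)}.$$
One example is obtained by setting $T(t)=e^t$ on $[0,1]$. For large $x$, define
$$\log^{[\gamma]}x=T\{T^{-1}(x)-\gamma\}.$$
Then $\log^{[1]}=\log$ and $\log^{[\gamma]}\circ\log^{[\gamma']}=\log^{[\gamma+\gamma']}$. Such fractional iterates are classical [Kneser (1950)], and they also arise in circuit complexity [Miltersen, Vinodchandran and Watanabe (1999)]. Our results hold for every choice of $T$. We need the following facts, proved at the end of the section.

**LEMMA 3.** *Let $0<\gamma<1$ and $f=\log^{[\gamma]}$. As $x\to\infty$,*
$$f'(x)\to0,\qquad f(x)=x^{o(1)},\qquad \log x=f(x)^{o(1)},$$
*and $f(x^c)=f(x)^{1+o(1)}$ for each $c>0$.*

For the rest of this section let $m\ge2$, and put
$$g=\log^{[1-1/m]},\qquad \sigma_n(\beta)=\big\{g(n)^\beta/n\big\}^{2s/(4s+1)} .$$

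**THEOREM 3.** *In the white noise model, for any $m$ covariances, any $s>0$ and any $\beta<1/2$, the test is blind at radius $\sigma_n(\beta)$ along a subsequence of $n$.*

**PROOF.** Rescale so that $\operatorname{tr}C_j=1$. Let $\lambda_{j,1}\ge\lambda_{j,2}\ge\cdots$ be the eigenvalues of $C_j$, so that $\lambda_{j,N}\le1/N$. Put
$$D_j(\kappa)=\sum_rh(\kappa\lambda_{j,r}),\qquad V_N=\frac{\sqrt{Ng(N)}}{20m}.$$
Say that $j$ *covers* $N$ if, for some $\kappa\ge0$,
$$mV_N\min(1,\kappa\lambda_{j,N})>\tfrac12D_j(\kappa)+1. \tag{7}$$
We establish three statements in turn.

(i) If $N$ and $N'$ are large, $\log N'\ge g(N)/2$ and $g(N')\le3N/2$, then no $j$ covers both.

(ii) Infinitely many $N$ are covered by no $j$.

(iii) These $N$ give alternatives that are missed.

**PROOF OF (i).** Suppose that (7) holds, and put $a=\min(1,\kappa\lambda_{j,N})$. By (4), $D_j(\kappa)\ge Na^2/8$. Hence $a<16mV_N/N$, which is below 1 for large $N$. Substituting in (7) gives $D_j(\kappa)<32m^2V_N^2/N$. Also $a>1/(mV_N)$. Thus, for large $N$,
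$$D_j(\kappa)<g(N)/12,\qquad \kappa\lambda_{j,N}\ge N^{-2/3}. \tag{8}$$
Since $D_j(\kappa)\ge\log(\kappa\lambda_{j,1})-1$ and $\log N=o\{g(N)\}$, these inequalities imply
$$\lambda_{j,N}\ge e^{-g(N)/6}.$$
Suppose that $j$ also covers $N'$, with multiplier $\kappa'$. By (8) and $\lambda_{j,N'}\le1/N'$,
$$\kappa'\ge(N')^{1/3}\ge e^{g(N)/6}.$$
So $\kappa'\lambda_{j,N}\ge1$, and $D_j(\kappa')\ge N/8\ge g(N')/12$. This contradicts (8) for $N'$.

**PROOF OF (ii).** We use a colouring argument of the kind that Eggleton, Erdős and Skilton (1985) apply to an interval of forbidden distances on the line. For a large integer $N$, put
$$\nu_i=T\{T^{-1}(N)+i/m\},\qquad i=0,\dots,m-1 .$$
For $i<i'$, the definition of $g$ gives $\log\nu_{i'}\ge g(\nu_i)$ and $g(\nu_{i'})\le\nu_i$. Since $g'\to0$, statement (i) applies to any integer in $[\nu_i,\nu_i+1]$ paired with any integer in $[\nu_{i'},\nu_{i'}+1]$.

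Suppose that every large integer is covered, and colour it by one of the indices covering it. The integers $N$ and $\lceil\nu_1\rceil$ have different colours, so the colouring is not eventually constant. Choose a large $N$ whose colour differs from that of $N+1$. Then the $m+1$ integers
$$N,\quad N+1,\quad\lceil\nu_1\rceil,\ \dots,\ \lceil\nu_{m-1}\rceil$$
all have different colours, which is impossible.

**PROOF OF (iii).** Let $N$ be uncovered. Choose $\mu$ supported on the first $mN$ coordinates, orthogonal to the first $N-1$ eigenvectors of every $C_j$, and with $\|\mu\|^2=V_N$. Then $\langle\mu,C\mu\rangle\le mV_N/N\to0$. Since $A\le I$ and $A\le S$, the failure of (7) gives, for every $K$,
$$q(K)\le mV_N\max_j\min(1,K_j\lambda_{j,N})\le\tfrac12\max_jD_j(K_j)+1\le\tfrac12D(K)+1 .$$
By Lemma 2(a), this sequence is missed.

Take $n=\lceil(mN)^{2s}V_N/L^2\rceil$. Then $\theta=\mu/\sqrt n$ lies in $\Theta$, $\|\theta\|\asymp N^{-s}$ and $\log n\asymp\log N$. By Lemma 3,
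$$n\|\theta\|^{(4s+1)/(2s)}\asymp V_N/\sqrt N\asymp g(N)^{1/2}=g(n)^{1/2+o(1)}.$$
Thus $\|\theta\|\ge\sigma_n(\beta)$ for large $N$. □

The proof suggests how to attain the bound. A process that has served at one frequency is unusable over a long range of higher frequencies, so the processes should serve in rotation.

**THEOREM 4.** *There are $m$ Gaussian processes with infinitely differentiable paths for which the white noise test is consistent at radius $\sigma_n(\beta)$, for every $\beta>1/2$, $s>0$ and $L>0$.*

**PROOF.** Put $T_k=T(k/m)$, so that
$$g(T_{k-1})=T_{k-m}=\log T_k .$$
By Lemma 3, we can choose $\eta_k\downarrow0$ so slowly that $\eta_{k+1}\ge\eta_k/2$ and the integers $N_k=\lceil T_k^{\eta_k}\rceil$ satisfy $g(N_k)=g(T_k)^{1+o(1)}$. The same lemma gives $\log T_{k+1}/\log T_k\to\infty$. So $N_k$ is strictly increasing from some index $k_0\ge1$ onward.

Let $w_r=1/\{\sqrt r\log(r+2)\}$, a decreasing sequence with $w_r\le1$ and $\sum w_r^2<\infty$. Define $C_j=\operatorname{diag}(\lambda_{j,r})$ by
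$$\lambda_{j,r}=w_rN_k^{-k},\qquad k=\min\{k'\ge k_0:\ k'\equiv j\ (\mathrm{mod}\ m),\ N_{k'}\ge r\}.$$
We have $\lambda_{j,r}\le r^{-k}$, and $k\to\infty$ with $r$. The corresponding random cosine series therefore have infinitely differentiable paths.

Let $\sigma=\sigma_n(\beta)$ and $N=\lceil(\sqrt2L/\sigma)^{1/s}\rceil$. If $\theta\in\Theta$ and $\|\theta\|\ge\sigma$, then
$$\sum_{r\le N}\mu_r^2\ge n\sigma^2/2\asymp\sqrt N\,g(n)^\beta. \tag{9}$$
Choose $k$ with $N_{k-1}<N\le N_k$, and put $H=kN_{k-m}\log N_k$. Both $k$ and $N_{k-m}$ are $T_{k-m}^{o(1)}$, and $\log N\asymp\log n$. Consequently
$$H\le T_{k-m}^{1+o(1)}=g(N_{k-1})^{1+o(1)}\le g(n)^{1+o(1)}. \tag{10}$$

For the index $j\equiv k\pmod m$, take $K_j=\sqrt H\,N_k^k$. Set the other coordinates of $K$ to zero. For $r>N_{k-m}$ we have $K_j\lambda_{j,r}\le\sqrt H\,w_r$, so (4) gives
$$D(K)\le N_{k-m}\log(1+K_j)+\tfrac12H\sum w_r^2=O(H).$$
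For $r\le N$ we have $K_j\lambda_{j,r}\ge\sqrt H\,w_N$, and the right side tends to zero. So, for large $n$,
$$q(K)\ge\tfrac12\sqrt H\,w_N\sum_{r\le N}\mu_r^2 .$$
By (9), (10) and Lemma 3, $q(K)/H\ge g(n)^{\beta-1/2-o(1)}\to\infty$. Lemma 2(b) completes the proof. □

The example also gives a test for the regression data of Section 1, with unknown variance. Let $A_r(K)$ be the diagonal entries of $A$ for these processes, and let $\tilde v$ be the average of $Z_r^2$ over $n/2<r\le n$. Put
$$\tilde B_n=\sup_K\sum_{r=1}^n\big[A_r(K)Z_r^2/\tilde v+\log\{1-A_r(K)\}\big].$$

**COROLLARY.** *When $F$ is constant, $\tilde B_n$ converges in distribution to the null statistic $B$ of Theorem 4. For $s>1/2$ and $\beta>1/2$, the test based on $\tilde B_n$ is consistent at radius $\sigma_n(\beta)$.*

**PROOF.** As in Theorem 1(b), we may delete the frequencies above $n$. Define $q$, $D$ and $W$ from the covariances truncated to $n$ coordinates. Uniformly on $\Theta$, $\tilde v=1+O_P(n^{-1/2})$. Also $\operatorname{tr}A\le\sqrt{2nD}$. Replacing $\tilde v$ by 1 therefore changes the criterion by at most
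$$O_P(1)\big\{\sqrt D+n^{-1/2}(q+|W|)\big\},$$
where the first factor is free of $K$.

Under the null, (6) holds uniformly in $n$. So with high probability the criterion is negative outside a fixed compact set, and on that set it converges uniformly to $M(K)$. Under the alternative, use the $K$ of Theorem 4, noting that $N\le n$. There $q\to\infty$, $D=o(q)$ and $W=o_P(q)$, so the criterion is $\{1+o_P(1)\}q$. □

**PROOF OF LEMMA 3.** From $T'(t+1)=T(t+1)T'(t)$ we obtain $T'\to\infty$ and
$$\frac{T'(t+1-\gamma)}{T'(t+1)}=e^{T(t-\gamma)-T(t)}\,\frac{T'(t-\gamma)}{T'(t)} .$$
The exponential factor tends to zero. Hence $f'(T(t))=T'(t-\gamma)/T'(t)\to0$.

Since $f$ commutes with $\log$, we have $\log f(x)=f(\log x)=o(\log x)$. Applying this with $1-\gamma$ in place of $\gamma$ gives $\log x=\log^{[1-\gamma]}f(x)=f(x)^{o(1)}$. Finally, with $y=\log\log x$,
$$\log\log f(x^c)-\log\log f(x)=f(y+\log c)-f(y)\to0.\qquad\square$$

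## 6. Comparison of the tests

Table 1 collects the results. The first row is for the regression model with $s>1/2$, and the others are for white noise.

**TABLE 1.** *Limits of the radii at which consistency is possible, with $L=1$.*

| Test | Radius |
|---|---|
| Barry–Hartigan | $(\pi/n)^{s/(2s+1)}$ |
| One process, infimum over choices | $(1/n)^{s/(2s+1)}$ |
| Best two processes | $\{(\log^{[1/2]}n)^{1/2+o(1)}/n\}^{2s/(4s+1)}$ |
| Best $m\ge2$ processes | $\{(\log^{[1-1/m]}n)^{1/2+o(1)}/n\}^{2s/(4s+1)}$ |
| Best adaptive test [Spokoiny (1996)] | order $\{(\log\log n)^{1/2}/n\}^{2s/(4s+1)}$ |

By Lemma 3, each additional process gives a strict improvement, and no finite number reaches the last row.

The subsequences in Theorems 2(a) and 3 are necessary. For each $n$, the proof of Theorem 4 uses only one process. So a single process taken from the example with $m+1$ components already attains the radius of that example for infinitely many $n$.

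Theorem 1 also shows that the favourable comparison in Barry and Hartigan's simulations does not extend to all alternatives. One of their competitors was von Neumann's ratio, $\sum\omega_rZ_r^2/\sum Z_r^2$, which is $2+O_P(n^{-1/2})$ under the null. Take a cosine with $N\sim n^{3/4}$ and $n\theta_N^2=3N$. The ratio is then $2-\{6+o_P(1)\}n^{-1/4}$, so von Neumann's test has power tending to one. Because $3<\pi$, the $B$ test misses this alternative.

Theorems 2–4 concern covariances specified on the Fourier coefficients. If a general process is instead sampled at the points $x_i$, aliasing alters its spectrum in a way that depends on $n$. We have treated that version only for Brownian motion.
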